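# Exponentially many metastable states in the planted XY model near its replica symmetric instability line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted XY model is the fully connected spin glass given by the posterior of angular synchronization with a mismatched signal to noise ratio. Its one-step replica symmetry breaking analysis predicts exponentially many metastable states, each a fixed point of approximate message passing (AMP), once the replica symmetric (RS) solution becomes unstable. We prove that typical instances have exponentially many such states in a strip on the unstable side of the instability line. The states are exact local maxima of the Thouless–Anderson–Palmer (TAP) free entropy, have a positive AMP stability coefficient, and are separated by extensive barriers. Near every point of the ferromagnetic part of the line, the quenched complexity is at least a constant times $|c_{\rm SE}|^3$, where $c_{\rm SE}$ is the RS stability coefficient. For bias $\lambda\le1$ and squared inverse temperature $\hat\lambda\downarrow1$, it is at least $(1-o(1))(\hat\lambda-1)^6/768$. We do not prove upper bounds or treat parameters far from the line.

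## I. Introduction

Angular synchronization asks for $N$ phases given noisy measurements of their differences [2]. Its RS solution was derived in [3], and an AMP algorithm in [4]. Chen, Huang, Piccioli and Zdeborová [1] studied the posterior away from the Nishimori line and called it the planted XY model. They located the line where AMP stops converging. Beyond it, their survey propagation computation gives a positive complexity, which they interpret as an exponential number of AMP fixed points.

The same picture goes back to Bray and Moore [6], who counted solutions of the TAP equations [5] of the Sherrington–Kirkpatrick (SK) model. Their count is annealed, and its dominant solutions have a zero mode [7]. Quenched counts [8] and extensions to vector spins [9] have been obtained by non-rigorous methods.

Rigorous counts are known for spherical $p$-spin models [10] and for Ising configurations that are stable under single flips [11]. For TAP solutions of non-spherical models there are results in the Bayes-optimal setting [12], constructions of approximate solutions [13], and annealed and conditionally annealed bounds [14]. Full replica symmetry breaking is now proved for the SK model [15]. It does not by itself produce metastable states, because many distant near-maximizers need not be separated by any barrier. To our knowledge, a positive quenched complexity of TAP local maxima has not been proved for the XY or SK model at any positive temperature.

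We prove it for the planted XY model near the instability line, including the boundary of the mixed phase. The proof is a second moment computation for approximate TAP solutions, conditioned on their common barycenter. The exponent is of third order in a small parameter. A change of variables that mixes the two replicas makes the lower orders cancel exactly.

Several tools are borrowed. Conditioning on AMP iterates is due to Bolthausen and was used for moment computations in [16]. The Gaussian comparison after conditioning follows Celentano [17]. The amplification by concentration is Frieze's [18]. Ramsey's theorem was used to regularize overlaps in [19].

Section II defines the model and states the theorem. Section III gives the properties of the instability line that we need. Section IV counts the states, and Section V discusses the result. The longer derivations are in the appendices.

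## II. Definition of the model

By gauge invariance the signal can be taken to be $(1,\dots,1)$. The couplings are
$$Y_{ij}=\sqrt{\lambda/N}+W_{ij},\qquad Y_{ii}=0,$$
where $W$ is Hermitian with independent $\mathcal{CN}(0,1)$ entries above the diagonal. The Gibbs weight of $x$, with $|x_i|=1$, is $\exp(\beta\,x^*Yx/\sqrt N)$. We write $\beta=\hat\lambda^{1/2}$ and $\theta=\lambda^{1/2}$.

Identify $\mathbb C$ with $\mathbb R^2$ and put
$$\varphi(h)=\frac{\log I_0(2\beta|h|)}{2\beta},\qquad \eta=\nabla\varphi,\qquad D=\nabla\eta,\qquad f=\tfrac12\operatorname{tr}D^2 .$$
Our fields are those of [1] divided by $\beta$. All derivatives of $\eta$ are bounded, and
$$0\prec D\preceq\beta,\qquad \operatorname{tr}D=2\beta(1-|\eta|^2).\tag{1}$$

The product $\langle y,y'\rangle$ means $N^{-1}\sum_i\bar y_iy_i'$ for vectors and $\mathbb E\,\bar yy'$ for random variables. We write $(y,y')$ for its real part and $\|y\|$ for the norm. The distance modulo the global phase is $\operatorname{dist}(m,m')=\min_\phi\|m-e^{i\phi}m'\|$.

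With $\varphi^*$ the Legendre transform of $\varphi$, the TAP free entropy divided by $\beta$ is
$$F(m)=\frac{\langle m,Ym\rangle}{\sqrt N}-\frac2N\sum_i\varphi^*(m_i)+\frac{\beta}{2N^2}\sum_{i,k}|Y_{ik}|^2(1-|m_i|^2)(1-|m_k|^2).$$
It is defined for $|m_i|<1$ and tends to $-\infty$ at the boundary. Its critical points solve
$$m_i=\eta(h_i),\qquad h_i=\frac{(Ym)_i}{\sqrt N}-\frac{\beta m_i}{N}\sum_k|Y_{ik}|^2(1-|m_k|^2).$$
These are exactly the fixed points of the AMP algorithm of [1]. Their stability coefficient is
$$c_{\rm AMP}(m)=1-N^{-2}\sum_{i,k}|Y_{ik}|^2f(h_i).$$

An RS solution is a pair $(a,q)$ such that $h\sim a+\mathcal{CN}(0,q)$ satisfies
$$a=\theta\,\mathbb E\eta(h),\qquad q=\mathbb E|\eta(h)|^2.\tag{2}$$
Its stability coefficient is $c_{\rm SE}=1-\mathbb Ef(h)$. The instability line has a ferromagnetic part, where $a>0$ and $c_{\rm SE}=0$, and a paramagnetic part, where $\lambda\le1$ and $\hat\lambda=1$.

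**Definition.** The *quenched complexity is at least $\Sigma$* if there are constants $r,B,c_0>0$ such that, with probability tending to one as $N\to\infty$, $F$ has at least $e^{N\Sigma}$ local maxima with the following properties:

- each has $c_{\rm AMP}\ge c_0$;
- their mutual distances are at least $r$;
- every continuous path between two of them contains a point where $F$ is at least $B$ below its values at both ends.

**Theorem 1.**

(a) *Suppose that at $(\lambda_*,\hat\lambda_*)$ the equations (2) have a solution with $a>0$ and $c_{\rm SE}=0$. This solution continues smoothly to nearby parameters. There is $c>0$ such that, for all $(\lambda,\hat\lambda)$ sufficiently close to $(\lambda_*,\hat\lambda_*)$ with $c_{\rm SE}<0$, the quenched complexity is at least $c\,|c_{\rm SE}|^3$.*

(b) *For every $c<1/768$ there is $\tau>0$ such that, for $0\le\lambda\le1$ and $1<\hat\lambda<1+\tau$, the quenched complexity is at least $c\,(\hat\lambda-1)^6$.*

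We refer to these as cases (a) and (b). Unless a subscript says otherwise, $o(\cdot)$ and $\sim$ refer to parameters approaching the line from the unstable side. The limit $N\to\infty$ is always taken first.

## III. The RS instability line

Let $L=\frac14\nabla^2+\beta\eta\cdot\nabla$, where $\nabla^2$ is the Laplacian. Differentiating (1) gives
$$L\eta=0,\qquad L|\eta|^2=f,\qquad Lf=\tfrac14|\nabla D|^2-\beta\operatorname{tr}D^3.\tag{3}$$
At the limiting point of the line, define
$$w=\tfrac12\mathbb E\operatorname{tr}D^3,\qquad \Omega=\mathbb E|\nabla D|^2,\qquad \Theta=-\mathbb ELf=2\beta w-\frac\Omega4,\qquad R_*=\frac{\Omega}{8\beta w}.$$
In case (b) the limit is $h=0$, $\beta=1$, so $w=1$ and $\Omega=0$.

**Lemma 2.** *In case (a), at the limiting point:*

(i) *$\theta\,\mathbb ED$ is diagonal, with first entry less than $1$ and second entry equal to $1$;*

(ii) *the solution of (2) is nondegenerate;*

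(iii) *$0<R_*\le3/4$.*

Appendix A proves the lemma. It also shows that every $\hat\lambda_*>1$ has a point as in case (a), with unstable points arbitrarily close to it.

## IV. Counting the metastable states

### A. The trial distribution

We look for states $m=m_0+\delta$, where the *root* $m_0$ is common to all states. For small $t$, let $\eta_t(y)$ be the solution $m$ of $m=\eta(y+tm)$. Take independent $g\sim\mathcal{CN}(0,q_0)$ and $\xi\sim\mathcal{CN}(0,d^2)$, and define
$$m=\eta_t(a+g+t'm_0+\xi),\qquad m_0=\mathbb E[m\mid g],\qquad \delta=m-m_0 .$$
For small $t'$ this determines $m_0=\psi(g)$ by contraction. Then $m=\eta(h)$ with
$$h=a+g+\xi+t'm_0+tm.\tag{4}$$

From now on $D=D(h)$. Put
$$\hat D=\partial_\xi m=D(1-tD)^{-1},\qquad A=\mathbb E[\hat D\mid g],$$
so that $\nabla\psi=A(1-t'A)^{-1}$. We also use the scalars
$$b=\tfrac12\mathbb E\operatorname{tr}D,\quad u=\tfrac12\mathbb E\operatorname{tr}\hat D,\quad \chi=b+t,\quad \sigma=u-\chi,\quad \kappa=\mathbb Ef(h).$$

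Let $\Gamma(p)=d^{-2}(\delta,\delta')$, where the two copies share $g$ and their Gaussian variables $\xi,\xi'$ have correlation $p\in[0,1]$. The Hermite expansion gives
$$\Gamma(p)=\sum_{k\ge1}\gamma_kp^k,\qquad \gamma_k\ge0,\qquad \Gamma'(p)=\tfrac12\mathbb E\operatorname{tr}\hat D\hat D'.$$

The small parameter of the proof is $\gamma$, the leading nonlinear coefficient, of degree $n$:
$$n=2,\quad\gamma=\Omega d^2/8\quad\text{in case (a)};\qquad n=3,\quad\gamma=d^4/2\quad\text{in case (b)}.$$
Fix $\hat t\in(1,3/2)$ and set
$$t=(n-1)\hat t\,\gamma/(2w).$$

**Proposition 3.** *Close enough to the line on its unstable side, there are $a,q_0,t'$ and $d>0$ with*
$$a=\theta\,\mathbb Em,\qquad q_0=\|m_0\|^2,\qquad d^2=\|\delta\|^2.$$
*In case (a), $(a,q_0)$ tends to the RS solution, $\gamma\asymp|c_{\rm SE}|$, $t'\sim(2-\hat t)\gamma/(2w)$, and*
$$\tfrac12\mathbb E\operatorname{tr}\nabla\psi=\chi+t',\qquad \tfrac12\mathbb E\operatorname{tr}(\nabla\psi)^2<1.\tag{5}$$
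*In case (b), $a=q_0=t'=0$, $m_0=0$ and $\gamma\sim(\hat\lambda-1)^2/8$. In both cases*
$$\Gamma(1)=1,\qquad \gamma_n\sim\gamma,\qquad \sum_{k\ne1,n}k\gamma_k=o(\gamma),\tag{6}$$
$$1-\kappa\sim(n-1)(\hat t-1)\gamma,\qquad \sigma\sim(n-1)^2\,\hat t(2-\hat t)\frac{\gamma^2}{4w}.\tag{7}$$

The proof is in Appendix B.

### B. Conditioning on the root

Let $G$ be $W/\sqrt N$ with an independent $\mathcal N(0,1/N)$ diagonal. It is a GUE matrix. Define
$$F_0(m)=\langle m,Gm\rangle+\theta|\langle1,m\rangle|^2-\frac2N\sum_i\varphi^*(m_i)+\frac\beta2(1-\|m\|^2)^2 .$$
Both the diagonal of $G$ and the matrix with entries $(|Y_{ik}|^2-1)/N$ have operator norm tending to zero in probability. Hence $\sup|F-F_0|\to0$, and uniformly in $m$,
$$c_{\rm AMP}=1-N^{-1}\sum_if(h_i)+o_N(1).$$

In case (a) we construct the root as follows. Let $g^0\sim\mathcal{CN}(0,q_0)$. Recursively define $m^j=\psi(g^{j-1})$ and jointly circular Gaussian variables $g^1,\dots,g^k$, independent of $g^0$, with $\langle g^j,g^l\rangle=\langle m^j,m^l\rangle$. These covariances are real by conjugation symmetry. They are nondegenerate because $\psi$ is injective.

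The numbers $\langle g^j,g^{j-1}\rangle$ start at zero and are the iterates of a convex increasing map of $[0,q_0]$. This map fixes $q_0$, with slope less than one there by (5). Therefore $\|g^k-g^{k-1}\|\to0$.

Take $N$ independent copies $\omega_i$ of $\omega=(g^0,\dots,g^k)$. Let $e^j\in\mathbb C^N$ collect the standardized innovations of $g^j$, and let $v^1,\dots,v^k$ orthonormalize the vectors $m^1,\dots,m^k$. Each $v^j$ depends only on $g^0,e^1,\dots,e^{j-1}$.

We can therefore generate $G$ one column at a time. The part of $Gv^j$ orthogonal to $v^1,\dots,v^j$ is that of $e^j$, and $\langle v^j,Gv^j\rangle$ is an independent $\mathcal N(0,1/N)$ variable. The remaining block comes from an independent GUE matrix $\tilde G$. With $P$ the projection onto the orthogonal complement of the $v^j$, this gives, in operator norm,
$$G=U+U^*+P\tilde GP+o_N(1),\qquad U=\sum_je^j\langle v^j,\cdot\rangle.\tag{8}$$

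The law of large numbers and Gaussian integration by parts give
$$Um^j=g^j+o_N(1),\qquad U^*m^k=(\chi+t')m^{k-1}+o_N(1).$$
These statements hold on an event $\mathcal G$ that is independent of $\tilde G$ and has probability tending to one. We set $g=g^{k-1}$ and $m_0=m^k$. Then
$$Gm_0=g+(\chi+t')m_0+o_k(1)+o_N(1).\tag{9}$$

In case (b) there is no $\omega$, and $\tilde G=G$.

### C. Approximate solutions and barriers

For $\xi\in\mathbb C^N$, define $m$, $\delta$ and $h$ coordinatewise from $(\omega_i,\xi_i)$, and put $z=\xi+\chi\delta$. Let $\mathcal T$ be the set of $\xi$ for which the empirical law of $(\omega_i,\xi_i)$ is within quadratic Wasserstein distance $\rho$ of $\operatorname{Law}(\omega)\otimes\mathcal{CN}(0,d^2)$.

By (4), (8) and (9), if $\xi\in\mathcal T$ and $\tilde G\delta\approx z$, then $m$ is an approximate critical point of $F_0$. We therefore study the random measure
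$$Z({\rm d}\xi)=\mathbf 1_{\mathcal T}(\xi)\,(\pi\varepsilon^2d^2)^{-N}\exp\Big(-\frac{N\|\tilde G\delta-z\|^2}{\varepsilon^2d^2}\Big)\,{\rm d}\xi.\tag{10}$$

Call $m$ an *$(r,B)$-well* if $F_0(m')\le F_0(m)-B$ whenever $\operatorname{dist}(m,m')=r$.

**Proposition 4.** *In case (a), let $\hat t$ be sufficiently close to $3/2$. Fix parameters close enough to the line. For every sufficiently small $r$ there is $B>0$ such that the following holds when $k$ is large, $\varepsilon$ and $\rho$ are small, and $N$ is large. On $\mathcal G$, for every $\xi\in\mathcal T$, the point $m$ is an $(r,B)$-well with probability at least $1/2$ under the law of $\tilde G$ tilted by the weight in (10).*

The proof is in Appendices D and E.

### D. The two moments

In this subsection and in Appendix C, we divide $\xi,\delta,z$ by $d$. The expected weight in (10) is then the density at $z$ of $\tilde G\delta+\varepsilon e$, where $e$ is a standard complex Gaussian vector.

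Put $Q=\|\delta\|^2+\varepsilon^2$. Orthogonally to $\delta$, the vector $\tilde G\delta+\varepsilon e$ is circular with variance $Q$. Along the real directions $\delta$ and $i\delta$, its variances are $\|\delta\|^2+\varepsilon^2/2$ and $\varepsilon^2/2$. Up to a factor bounded in $N$, its density is therefore at most $e^{NJ(\delta,z)}$, where
$$J(\delta,z)=-\log\pi Q-\frac{\|z\|^2}{Q}+\frac{(\delta,z)^2}{Q(Q+\|\delta\|^2)}.\tag{11}$$
Equality holds when $\operatorname{Im}\langle\delta,z\rangle=0$.

Under the trial distribution, $\langle\delta,\xi\rangle=u$. The volume of $\mathcal T$ has exponent $1+\log\pi$ as $\rho\to0$. So the first moment has exponent $\Psi_1+O(\varepsilon)$, with
$$\Psi_1=\sigma^2/2-\chi^2.$$
The same is true after restricting to $\mathcal G$.

Only a restricted set of pairs is needed for the second moment. Let $\mathcal P$ consist of the pairs whose $2\times2$ matrix of products of $(\delta,\xi)$ with $(\delta',\xi')$ is within $\rho$ of a positive semidefinite Hermitian matrix. There is $c_\rho>0$, independent of $N$, such that for every measurable set $\mathcal S$,
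$$Z^{\otimes2}(\mathcal P\cap\mathcal S^2)\ge c_\rho Z(\mathcal S)^2.\tag{12}$$

To see this, take sufficiently many points of $\mathcal T$. By Ramsey's theorem, a long subsequence has nearly the same matrix $M$ for all pairs $i<j$. Average $(\delta,\xi)$ over each half of the subsequence. Expanding the squared distance shows that the two averages are close. So $M$ is close to the Gram matrix of the first average, and some pair lies in $\mathcal P$. Applying this to independent samples from $Z$ restricted to $\mathcal S$ gives (12).

Call a law of $(\omega,\xi,\xi')$ *admissible* if both marginals are the trial distribution and its matrix of products is positive semidefinite Hermitian. Then $p=\langle\delta,\delta'\rangle\in[0,1]$. With $y_\pm=(y\pm y')/\sqrt2$, we have
$$\langle\delta_+,\delta_-\rangle=\langle\delta_\pm,z_\mp\rangle=0.$$
The vectors $\tilde G\delta_\pm$ are correlated only through the entry $\langle\delta_+,\tilde G\delta_-\rangle$, and the corresponding coordinates of $z_\pm$ vanish. Hence the pair density has exponent at most $J(\delta_+,z_+)+J(\delta_-,z_-)$.

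For fixed $\varepsilon$, the exponent of the pair density is a continuous function of the Gram matrix. Write Lebesgue measure as a reweighted Gaussian measure and apply Sanov's theorem to $(\omega_i,\xi_i,\xi_i')$. As $\rho\to0$ the marginals converge in Wasserstein distance, so Gram matrices pass to weak limits. The exponent of $\mathbb EZ^{\otimes2}(\mathcal P)$ is thus at most the supremum, over admissible laws, of
$$\Psi_2=\operatorname{Ent}(\xi,\xi'\mid\omega)+J(\delta_+,z_+)+J(\delta_-,z_-),$$
where Ent is differential entropy. The same bound holds with $p$ restricted to a closed set.

**Proposition 5.** *Close enough to the line, and for $0<\varepsilon\le\gamma^4$, every admissible law satisfies $\Psi_2-2\Psi_1\le C\varepsilon$. If $p\ge1-d$, then*
$$\Psi_2-2\Psi_1\le-(1-o(1))\Sigma_0,\qquad \Sigma_0=\frac{(n-1)^3\,\hat t^2(3-2\hat t)}{12w^2}\,\gamma^3 .$$

The proof is in Appendix C.

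### E. Proof of Theorem 1

Fix parameters close to the line. Choose $r<d^{3/2}/10$ and $B$ as in Proposition 4. The function $f\circ\eta^{-1}$ extends continuously to the closed disc, and $\kappa<1$. So for small $r$ and $\rho$, with high probability, $c_{\rm AMP}\ge(1-\kappa)/2$ within distance $r$ of every $m$ arising from $\mathcal T$.

Let $Z'$ be the $Z$-mass of the wells on $\mathcal G$, and zero off $\mathcal G$. Take $\rho$ small given $\varepsilon$. Proposition 4 gives
$$\mathbb EZ'\ge e^{N(\Psi_1-C\varepsilon)}.$$
By (12), Proposition 5 and the Paley–Zygmund inequality, $Z'\ge\mathbb EZ'/2$ with probability at least $e^{-C\varepsilon N}$. By Markov's inequality, on at least half of this event we also have
$$Z^{\otimes2}\big(\mathcal P\cap\{\|m-m'\|\le10r\}\big)\le e^{-N(1-o(1))\Sigma_0}(Z')^2,$$
because such pairs have $p\ge1-d$.

Take a maximal family of these wells at mutual distances at least $4r$, and let $M$ be its size. The wells are covered by $M\lceil2\pi/r\rceil$ sets of diameter at most $10r$ in $\|\cdot\|$, which we make disjoint. Apply (12) to each set and use Cauchy–Schwarz. This gives
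$$M\ge e^{N(1-o(1))\Sigma_0}.$$

The existence of this many separated wells is a property of $G$. We have shown that its probability is at least $e^{-C\varepsilon N}$, where $\varepsilon$ can be arbitrarily small while $r$ and $B$ stay fixed. By Gaussian isoperimetry, with probability tending to one, $G$ is within Frobenius distance $B/8$ of a matrix with this property. Changing the matrix by that amount changes $F_0$ by at most $B/8$ everywhere. The same points are therefore $(r,B/2)$-wells of $F$.

Maximize $F$ on the closed ball of radius $r$ around each well. The maximizer is interior, so it is a local maximum of $F$. The balls are at distance at least $2r$ from each other, and a path between two maximizers crosses both boundaries.

In case (a), $\Sigma_0\asymp|c_{\rm SE}|^3$. In case (b),
$$\Sigma_0\sim\hat t^2(3-2\hat t)\,\frac{(\hat\lambda-1)^6}{768},$$
and $\hat t$ may be chosen arbitrarily close to $1$. ∎

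## V. Discussion

Just beyond the instability line, a typical instance has exponentially many AMP fixed points with $c_{\rm AMP}>0$. The non-convergence observed there in [1] is therefore not caused by a lack of fixed points that pass this stability test.

The states are not constructed from the one-step solution of [1], and we make no claim about its curve $\Sigma(f)$. Formally transposing case (b) to Ising spins gives $\frac8{81}(1-T)^6$, the annealed value of Bray and Moore [6]. This suggests that $1/768$ is sharp, but we have proved only the lower bound.

The width of the strip is not explicit, and we do not show that it is uniform along the ferromagnetic part of the line. Positivity of the quenched complexity in the whole unstable region is not established here.

## Appendix A: Properties of the instability line

Write $\eta(r)$ for the radial profile of $\eta$. The eigenvalues of $D$ are $D_r=\eta'$ and $D_t=\eta/r$. The ratio $I_1/I_0$ is increasing and concave [20], so both eigenvalues decrease in $r$.

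**Proof of (i).** At fixed $q$, the field $M(a)=\mathbb E\eta(a+\mathcal{CN}(0,q))$ is radial. For $a>0$ its Jacobian is $\mathbb ED=\operatorname{diag}(M',M/a)$, and $\theta M/a=1$.

By (1), the divergence $M'+M/a$ is strictly decreasing in $a$. Its average over the disc of radius $a$ is $2M/a$. Hence $M'<M/a$.

**Proof of (ii).** Put $P_1=\mathbb E\,\eta\cdot D\eta>0$ and $R_1=\mathbb E(D\eta)_1$. By (3), the Jacobian of $(a-\theta\mathbb E\eta,\ q-\mathbb E|\eta|^2)$ with respect to $(a,q)$ is
$$\begin{pmatrix}1-\theta M'&\theta\beta R_1\\-2R_1&c_{\rm SE}+2\beta P_1\end{pmatrix}.\tag{A1}$$
Its determinant is positive.

**Proof of (iii).** We first show $a<\beta q$, adapting an argument for Ising spins from [21]. Suppose $a\ge\beta q$. Then
$$q\ge\mathbb E|\eta(\beta q+\mathcal{CN}(0,q))|^2.$$
The function $\eta$ is the posterior mean of a uniform phase $x$ observed through $\beta qx+\mathcal{CN}(0,q)$. Comparison with the best linear estimator gives $1-q\le(1+\beta^2q)^{-1}$, that is, $\beta^2(1-q)\le1$. By (1), $\mathbb Ef<\beta^2(1-q)\le1$, which contradicts $c_{\rm SE}=0$.

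The angular average of the density of $h$ is $\pi_0(r)\propto e^{-r^2/q}I_0(2ar/q)$. Since $a<\beta q$, we have $\pi_0'/\pi_0\le2\beta\eta$. Integration by parts, with $f'\le0$, gives
$$\Theta=\mathbb E\Big[|f'|\Big(\beta\eta-\frac{\pi_0'}{4\pi_0}\Big)\Big]\ge\frac\beta2\,\mathbb E\,\eta|f'|.$$

From $D_r'+D_t'=-4\beta\eta D_r$ we get $|D_r'|\le4\beta\eta D_r$. Since $I_1(r)/r$ increases, $|D_t'|\le2\beta\eta D_t$. Therefore
$$|\nabla D|^2=D_r'^2+3D_t'^2\le6\beta\eta|f'|.$$
Thus $\Omega\le12\Theta=24\beta w-3\Omega$, which is $R_*\le3/4$. Also $\Omega>0$, since $D$ is not constant. ∎

**Existence of the line.** Fix $\beta>1$. For large $a$, the second equation in (2) has a solution with $c_{\rm SE}>0$. By the last entry of (A1), it can be continued smoothly as $a$ decreases, through every point where $c_{\rm SE}\ge0$. The first equation then defines $\theta$.

At $a=0$ every solution has $c_{\rm SE}<0$. Indeed, $\mathbb Ef=\beta^2$ if $q=0$, and the strict Gaussian Poincaré inequality gives $\mathbb Ef>1$ if $q>0$. So the branch leaves the set $\{c_{\rm SE}\ge0\}$ at some $a>0$.

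## Appendix B: Construction of the trial distribution

Write $\kappa_0=\Gamma'(0)=\frac12\mathbb E\operatorname{tr}A^2$ and $\kappa_1=\Gamma'(1)$. Expanding $D=\hat D(1+t\hat D)^{-1}$ and $\nabla\psi$, for $t'=O(\gamma)$, gives
$$\begin{aligned}b&=u-t\kappa_1+wt^2+o(\gamma^2),&\kappa&=\kappa_1-2wt+o(\gamma),\\ \tfrac12\mathbb E\operatorname{tr}\nabla\psi&=u+t'\kappa_0+wt'^2+o(\gamma^2),&\tfrac12\mathbb E\operatorname{tr}(\nabla\psi)^2&=\kappa_0+2wt'+o(\gamma).\end{aligned}\tag{B1}$$

**Case (a).** Taylor expansion in $\xi$ gives $\gamma_2\sim\gamma$ and $\sum_{k\ge3}k\gamma_k=O(d^4)$. Put $t'=d^2\tau'$ and $q=q_0+d^2$. All expectations below are smooth and even in $d$, hence smooth in $d^2$.

By Lemma 2(ii), the equations $a=\theta\mathbb Em$ and $q=\mathbb E|m|^2$ determine $(a,q)$ smoothly from $(\beta,\theta,d^2,\tau')$. At $d=0$ they give the RS solution.

At the limiting parameters, the first order variations of $a$ and $q$ are $0$ and $(t+t')/\beta$. Indeed, with these variations, (4) changes the expectation of a smooth function $T$ by
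$$\beta^{-1}(t+t')\,\mathbb ELT+O(d^4).$$
By (3) and $\mathbb Ef=1$, this solves both linearized equations. In particular, $\kappa$ changes by $-(t+t')\Theta/\beta$.

The remaining equations are
$$E_1:=\Gamma(1)-1=0,\qquad E_2:=\chi+t'-\tfrac12\mathbb E\operatorname{tr}\nabla\psi=0.$$
Since $\kappa_1=1+E_1+\gamma+o(\gamma)$ and $\kappa_0=1+E_1-\gamma+o(\gamma)$, (B1) gives
$$E_2+(t+t')E_1=(t'-t)\big(\gamma-w(t+t')\big)+o(\gamma^2).$$
The left side divided by $d^4$ is smooth. At the limiting point it has a zero in $\tau'$ where $t+t'=\gamma/w$. The zero is simple because $\hat t\ne1$.

At $d=0$ we have $E_1=-c_{\rm SE}$, independently of $\tau'$. Also $E_1=\kappa-1+2wt-\gamma+o(\gamma)$. At the zero just found, therefore,
$$\partial_\gamma E_1=\hat t-1-2(1-R_*)<0$$
by Lemma 2(iii).

The implicit function theorem now gives a solution with
$$\gamma\sim\frac{|c_{\rm SE}|}{3-2R_*-\hat t}>0$$
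when $c_{\rm SE}<0$. The estimates (5)–(7) follow from (B1).

**Case (b).** Here $\eta(h)=\beta h-\frac12\beta^3|h|^2h+O(|h|^5)$ and $t=O(d^4)$. So
$$\Gamma(1)=\beta^2-2\beta^4d^2+O(d^4),$$
and $\Gamma(1)=1$ has a solution with $d^2\sim(\hat\lambda-1)/2$.

The even Hermite coefficients vanish. For $y\sim\mathcal{CN}(0,1)$ we have $\mathbb E|(|y|^2-2)y|^2=2$, so $\gamma_3\sim d^4/2$. The higher coefficients contribute $O(d^8)$ to the sum in (6). Finally, (B1) gives (7). ∎

## Appendix C: The pair exponent

Put $X=\Psi_2-2\Psi_1$. We may assume $X\ge-\gamma$, since otherwise both claims hold. All estimates are uniform over such laws. Define
$$Q_\pm=1\pm p+\varepsilon^2,\qquad \Pi_\pm=\frac{1\pm p}{Q_\pm},\qquad \Delta_\pm=\frac{(\delta_\pm,\xi_\pm)}{Q_\pm}-u.$$

### 1. A change of variables

For small real $s_\pm$, let $S$ be the matrix acting on the replica index with eigenvalues $s_\pm$ in the $\pm$ basis. The map $\xi_\pm\mapsto\zeta_\pm=\xi_\pm+s_\pm\delta_\pm$ is a diffeomorphism of $\mathbb C^2$.

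Let $K(S)$ be the conditional relative entropy of $(\zeta_+,\zeta_-)$, given $\omega$, with respect to independent $\mathcal{CN}(0,Q_\pm)$ variables. Define
$$\Phi(S)=\mathbb E\log\det\big(1+S\operatorname{diag}(\hat D,\hat D')\big)-2\chi\operatorname{tr}S+\operatorname{tr}S^2 .$$
The determinant is on $\mathbb R^4$, and the traces of $S$ are on the replica index.

Substitute $z_\pm=\zeta_\pm+(\chi-s_\pm)\delta_\pm$ in (11), and change variables in the entropy. This gives the exact identity
$$X=-K(S)-\Phi(S)-\sigma^2+\sum_\pm\frac{\big(\sigma+\Delta_\pm+(1+\Pi_\pm)s_\pm\big)^2}{1+\Pi_\pm}.\tag{C1}$$
We will use it with $s_\pm=-\Delta_\pm/(1+\Pi_\pm)$, after showing that these numbers are small.

### 2. The shifts are small

We have $\delta_-=M_-\xi_-$, where $M_-$ is the average of $\hat D$ along the segment from $\xi'$ to $\xi$. This matrix is bounded and positive definite. Put $M_+=A$. Because the marginals are fixed, $\|\delta_+-A\xi_+\|=o(1)$.

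Let $y_\pm=\xi_\pm/\sqrt{Q_\pm}$ and $\tau_\pm=\Delta_\pm/(1+\Pi_\pm)$. In each channel take the test function
$$T=2\tau\,y\cdot My-j\tau^2|My|^2,$$
with $j=2$ if $\tau\ge0$ and $j=1$ if $\tau<0$. Then $T\le|y|^2/2$, and
$$\mathbb ET-\frac{\Delta^2}{1+\Pi}\ge2u\tau+\tau^2\mathbf 1_{\tau<0}-o(1).$$

Use (C1) at $S=0$ together with the entropy inequality
$$K(0)\ge\mathbb E(T_++T_-)-\mathbb E_\omega\log\mathbb E_{\rm Gauss}\,e^{T_++T_-}.$$
The logarithm is at most $2\log2$. So $X\ge-\gamma$ bounds $\tau_-$ from above. Also $\Delta_-\ge-u$, and $\tau_+$ is bounded because $Q_+\ge1$.

Under the Gaussian law, $M_--A\to0$. Dominated convergence and $\mathbb E\operatorname{tr}A^2\to2$ now give
$$X\le-\sum_\pm\mathbb E\operatorname{tr}\vartheta(\tau_\pm A)+o(1),\qquad \vartheta(y)=\begin{cases}y+\frac12\log(1-2y+2y^2),&y\ge0,\\ y+\frac12y^2+\log(1-y),&y<0.\end{cases}$$
The function $\vartheta$ is positive away from zero, and $A$ converges in law to a positive definite matrix. Hence $\tau_\pm=o(1)$.

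From now on $s_\pm=-\tau_\pm$, $s=s_-$ and $K=K(S)$. By (C1),
$$X\le-K-\Phi(S)+\sigma^2(2-\Pi_+-\Pi_-).\tag{C2}$$
In particular $K=o(1)$. Since $Q_+\Delta_++Q_-\Delta_-=-2u\varepsilon^2$, the diagonal and off-diagonal entries of $S$ in the original basis are
$$s_d=\frac{ps}{1+p}+O(\varepsilon^2),\qquad s_o=-\frac{s}{1+p}+O(\varepsilon^2).\tag{C3}$$

### 3. The overlap determines the shift

We have $\delta_-=M_-(1+sM_-)^{-1}\zeta_-$. Let $\Lambda(S)$ be the mean of $|\delta_-|^2/Q_-$ when $\zeta$ has the reference Gaussian law. Under that law the variable has uniformly exponential tails. Its actual mean is $\Pi_-$, so the entropy inequality gives
$$|\Pi_--\Lambda(S)|\le C\sqrt K.$$

The matrix $M_-$ is $O(d)$-Lipschitz in $(\xi,\xi')$. Differentiating at fixed $\zeta$ therefore gives $\Lambda(S)=\Lambda(0)-2ws+o(|S|)$. By (6),
$$\Lambda(0)=\frac{1-\Gamma(p)}{1-p}+O(\varepsilon)=1+(1+o(1))\,\gamma\,(p+\dots+p^{n-1})+O(\varepsilon).$$
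Consequently
$$s=(1+o(1))s_1+O(\sqrt K+\varepsilon),\qquad s_1=\frac{\gamma(p+\dots+p^{n-1})+1-\Pi_-}{2w}.\tag{C4}$$

### 4. Expansion to third order

By Pinsker's inequality and $S=o(1)$, the law of $(\xi,\xi')$ approaches the Gaussian law with correlation $p$, jointly with $\omega$. The functions $(\hat D-A)/\sqrt\gamma$ and their $\xi$-derivatives have uniformly polynomial growth. The fixed Gaussian marginals give uniform integrability. Hence
$$\tfrac12\mathbb E\operatorname{tr}\hat D\hat D'=\Gamma'(p)+o(\gamma).$$

Expanding the logarithm and using (6),
$$\tfrac12\Phi(S)=2\sigma s_d-(n-1)\gamma s_d^2+(1-np^{n-1})\gamma s_o^2+\frac{2w}3(s_d^3+3s_ds_o^2)+o(\gamma|S|^2+|S|^3).\tag{C5}$$

**The range $p<1-d$.** Here $1-\Pi_\pm\le\varepsilon$. Put
$$\tilde\sigma=(n-1)^2\hat t(2-\hat t)>\tfrac34(n-1)^2.$$
Evaluate the leading terms of $\Phi$ at $s=\gamma(p+\dots+p^{n-1})/(2w)$, using (7) and (C3). The result is $\gamma^3p^2/(2w^2)$ times
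$$\frac{(\tilde\sigma-p)(1+p)^2+1+p^4/3}{(1+p)^3}\quad(n=2),\qquad\qquad \tilde\sigma+1-4p^2+\frac{p^4}3\quad(n=3).$$
Both expressions are strictly positive on $[0,1]$.

The relative errors in (C4) and (C5) contribute $o(\gamma^3p^2)$. The term $O(\sqrt K)$ in (C4) contributes at most
$$C(\gamma^2p\sqrt K+\gamma K+K^{3/2})\le K/2+C\gamma^4p^2 .$$
By (C2), $X\le-c\gamma^3p^2+C\varepsilon$.

**The range $p\ge1-d$.** Put $s_0=(n-1)\gamma/(2w)$. Then $s_1\ge(1-o(1))s_0$, and (C5) becomes
$$\Phi(S)=2V(s)+o(\gamma^3+|s|^3),\qquad V(s)=w\Big[\hat t(2-\hat t)s_0^2s-s_0s^2+\frac{s^3}3\Big].$$
On $[s_0,\infty)$, the minimum of $2V$ is attained at $\hat ts_0$ and equals $\Sigma_0>0$. In particular $V(s_1)\ge cs_1^3$.

By (C4), replacing $s$ with $s_1$ costs at most $K/2+o(s_1^3)$. Since $\sigma^2=O(\gamma^4)$, (C2) gives $X\le-(1-o(1))\Sigma_0$. ∎

## Appendix D: Stability of the collective modes

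We return to the unscaled variables. For a square integrable function $y$ of $(g,\xi)$, put
$$\alpha_0=\frac{\langle m_0,y\rangle}{q_0},\qquad \alpha_1=\frac{\langle\delta,y\rangle}{d^2},\qquad \ell=(m,y),$$
with $\alpha_0=0$ in case (b). Write $\|y\|_*^2=(y,D^{-1}y)\ge\|y\|^2/\beta$, and define
$$\mathcal H(y)=\|y\|_*^2-2(y,\alpha_0g+\alpha_1\xi)+\mathcal R,$$
$$\mathcal R=bq_0|\alpha_0|^2+(b+\sigma)d^2|\alpha_1|^2-\theta|\mathbb Ey|^2-2\beta\ell^2 .$$

**Lemma 6.** *Under the assumptions of Proposition 4, there is $e_0>0$ such that $\mathcal H(y)\ge e_0\|y\|^2$ whenever $\operatorname{Im}\langle m,y\rangle=0$.*

**Proof.** In case (a), the reflection $y(g,\xi)\mapsto\overline{y(\bar g,\bar\xi)}$ preserves both $\mathcal H$ and the constraint. We can therefore treat its two eigenspaces separately. The numbers $\alpha_0,\alpha_1,\mathbb Ey$ are imaginary in the odd sector and real in the even sector. In case (b) the constraint makes $\alpha_1$ real, and only the even sector computation is needed.

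**Odd sector.** The constraint gives $\alpha_0=-d^2\alpha_1/q_0=O(d\|y\|)$. With $y'=y-D(\alpha_1\xi)$,
$$\mathcal H(y)=\|y'\|_*^2-\theta(i,y')^2+o(\|y\|^2),\qquad (im,y')=o(\|y\|).$$
In the limit, $(i,Di)=1/\theta$ by Lemma 2(i). Also $(i,D(im))=\mathbb E[D_t\operatorname{Re}m]>0$, where $D_t$ is the tangential eigenvalue.

Subtract a small multiple of $im$ from $i$ and apply Cauchy–Schwarz. This gives $\mathcal H(y)\ge c\|y'\|^2-o(\|y\|^2)$.

The definition of $\alpha_1$ also gives
$$d|\alpha_1|\,\big(1-\mathbb E\det D+o(1)\big)\le\|y'\|.$$
In the limit $\mathbb E\det D<\mathbb Ef=1$, since $D$ is not scalar. So $\|y\|\le C\|y'\|$, which proves the claim in this sector.

**Even sector.** Put $\ell_0=q_0\alpha_0$ and $\ell_1=d^2\alpha_1$, so that $\ell=\ell_0+\ell_1$. Let $\bar\ell=|\ell_0|+|\ell_1|$, and define
$$\tilde\xi=\xi+2\beta d^2m,\qquad \tilde g=g+2\beta q_0m,\qquad v_0=\alpha_1\tilde\xi+\alpha_0\tilde g.$$
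For $v=v_0+\mu\delta$ with $\mu$ real, completing the square gives
$$\mathcal H(y)=\|y-Dv\|_*^2-\theta|\mathbb Ey|^2+\mathcal Q,\tag{D1}$$
$$\mathcal Q=2\beta\ell^2+2\mu\ell_1+bq_0\alpha_0^2+(b+\sigma)d^2\alpha_1^2-(v,Dv).$$

We have $\partial_\xi h=(1-tD)^{-1}$ and $\partial_gh=(1-tD)^{-1}(1-t'A)^{-1}$. The tensor $\nabla D$ is symmetric, and $\nabla\operatorname{tr}D=-4\beta Dm$. Gaussian integration by parts therefore gives, for a smooth function $v$ of polynomial growth,
$$(\tilde\xi,Dv)=\frac{d^2}2\mathbb E\big[\operatorname{tr}(D\partial_\xi v)+t\,v\cdot\nabla f\big]+O(d^2\gamma^2\|v\|),$$
$$(\tilde g,Dv)=\frac{q_0}2\mathbb E\Big[\operatorname{tr}(D\partial_gv)+(t+t')\,v\cdot\nabla f+t'\sum_jv_j\operatorname{tr}\big((A-D)\partial_jD\big)\Big]+O(\gamma^2\|v\|).$$

We apply these to $v_0$, $\delta$ and $1$. Note that $\|v_0\|=O(\bar\ell/d)$ and
$$\partial_\xi v_0=\alpha_1+2\beta\ell\hat D,\qquad \partial_gv_0=\alpha_0+2\beta\ell\hat D(1-t'A)^{-1},\qquad \partial_g\delta=(\hat D-A)(1-t'A)^{-1}.$$
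One more integration by parts, and the expansion $D-A=(\xi\cdot\nabla)D+O(d^2+|\xi|^2)$, give
$$\mathbb E\,v_0\cdot\nabla f=-2\Theta\ell+o(\bar\ell),\qquad \mathbb E\sum_j(v_0)_j\operatorname{tr}\big((A-D)\partial_jD\big)=-\tfrac12\Omega\ell_1+o(\bar\ell).$$
Using $2\beta w-\Theta=\Omega/4$, we obtain
$$(v_0,Dv_0)=b(q_0\alpha_0^2+d^2\alpha_1^2)+2\beta\kappa\ell^2+\tfrac14\Omega\,(t\ell^2+t'\ell_0^2)+o(\gamma\bar\ell^2).\tag{D2}$$

*Case (b).* Take $\mu=0$. By (7) and (D2),
$$\mathcal Q=\big[2\beta(1-\kappa)+\sigma/d^2+o(\gamma)\big]\ell^2\ge c\gamma\ell^2.$$
Rotation symmetry gives $\mathbb EDv=0$ and $\mathbb ED=b\,I$. So $|\mathbb Ey|^2\le b\|y-Dv\|_*^2$. Since $\theta b\le\sqrt\kappa<1$, (D1) proves the claim.

*Case (a).* The same identities give $(1,Dv_0)=O(\gamma\bar\ell)$ and
$$(\delta,Dv_0)=(\kappa+tw)\ell_1+2\gamma\ell_0+o(\gamma\bar\ell).$$
Taylor expansion gives $(\delta,D\delta)\sim wd^2$ and $(1,D\delta)=O(d^2)$. Choose the $\mu$ that maximizes $\mathcal Q$. It is $O(\bar\ell)$. Since $\gamma\sim\beta wR_*d^2$,
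$$\frac{wd^2}{\gamma^2}\,\mathcal Q=\Big(\frac{2(\hat t-1)}{R_*}-\hat t\Big)\ell^2+\frac{\hat t(2-\hat t)}4\ell_1^2-(2-\hat t)\ell_0^2+\Big(\frac{2-\hat t}2\ell_1+2\ell_0\Big)^2+o(\bar\ell^2).$$

At $\hat t=3/2$, Lemma 2(iii) bounds this quadratic form below by
$$\tfrac1{12}(\ell_1+4\ell_0)^2+2\ell_0^2 .$$
So $\mathcal Q\ge c\gamma\bar\ell^2$ when $\hat t$ is close to $3/2$.

Finally, $\mathbb EDv=O(\gamma\bar\ell)$. By Lemma 2(i), the first two terms of (D1) sum to at least $c\|y-Dv\|^2-C\gamma^2\bar\ell^2$. Together with $\|Dv\|=O(\bar\ell/d)$, this proves the lemma. ∎

## Appendix E: From stability to barriers

We prove Proposition 4. Here "negligible" means arbitrarily small at fixed $r$, once $k$ is large, $\varepsilon$ and $\rho$ are small, and $N$ is large.

Tilting by the weight in (10) amounts to conditioning on a noisy observation of $\tilde G\delta$ being equal to $z$. The compression of $\tilde G$ to $\delta^\perp$ keeps its law. On $\mathcal T$, $\operatorname{Im}\langle\delta,z\rangle=o_\rho(1)$. So the Gaussian conditioning formula shows that, with high probability, $\tilde G\delta-z$ is negligible and $\tilde G$ has bounded operator norm.

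Moreover, $\xi$ and $\delta$ are centered given $\omega$. They are therefore nearly orthogonal to all $m^j$ and $g^j$. By (4), (8) and (9), the gradient of $F_0$ at $m$ is negligible.

Up to a phase, a point at distance $r$ from $m$ is $m+y$, with $\|y\|=r$ and $\operatorname{Im}\langle m,y\rangle=0$. Let $y_\perp$ be the part of $y$ orthogonal to $m^1,\dots,m^k,\delta$, and put
$$\mathcal B(y)=\frac2N\sum_i\big[\varphi^*(m_i+y_i)-\varphi^*(m_i)-h_i\cdot y_i\big].$$
Define $\alpha_0,\alpha_1,\ell,\mathcal R$ as in Appendix D, using empirical products. Put
$$r'^2=(r^2-q_0|\alpha_0|^2-d^2|\alpha_1|^2)_+.$$
Up to negligible terms, (8) gives
$$F_0(m+y)-F_0(m)=2(y,Uy+\alpha_1\xi)+\langle y_\perp,\tilde Gy_\perp\rangle-\mathcal B(y)-br'^2-\mathcal R+O(r^3).\tag{E1}$$

Partition the allowed $y$ into a number of cells independent of $N$. On each cell, the products of $y$ with $1,m^1,\dots,m^k,\delta$ are fixed up to negligible errors, and so is $\|y_\perp\|$.

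For vectors $y,\tilde y$ of a common norm $r_\perp$, the increment of $\langle y,\tilde Gy\rangle$ has variance
$$\frac2N\big(r_\perp^4-|\langle y,\tilde y\rangle|^2\big)\le\frac2N\,r_\perp^2\|y-\tilde y\|^2 .$$
The right side is the increment variance of $2r_\perp(e,y)$, where $e$ is a standard complex Gaussian vector. By the Sudakov–Fernique inequality, we may replace the quadratic term in (E1) by $2\|y_\perp\|(e,y)$ when bounding the expected supremum on a cell. The supremum concentrates around its expectation.

Up to negligible errors, $Uy+\|y_\perp\|e$ equals $\alpha_0g+r'e'$. In the limiting empirical law, $e'$ is a standard complex Gaussian independent of $(g,\xi)$. This holds because $U$ is asymptotically an isometry from the span of the $m^j$ to the span of the $g^j$, and sends $m^{k-1}$ to $g$.

Choose $e_1\in(0,e_0)$ small, and put
$$D_1=(D^{-1}-e_1)^{-1},\qquad b_1=\tfrac12\mathbb E\operatorname{tr}D_1=b+\kappa e_1+O(e_1^2).$$
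Since $\kappa<1$, we can arrange $0\le b_1-b<e_1$.

Minimize $\mathcal H(y)-e_1\|y\|^2$ with $\alpha_0,\alpha_1,\mathbb Ey$ fixed at the values of the cell. The minimizer is $D_1v$, where
$$v=\alpha_0g+\alpha_1\xi+v_1,$$
and $v_1$ is a complex linear combination of $1,m_0,\delta$ with coefficients $O(r)$. The product $(y,v_1)$ is determined by the cell. Lemma 6 gives
$$2(y,v_1)-(v,D_1v)+\mathcal R\ge0.\tag{E2}$$

The Legendre transform of $\varphi^*(m)-e_1|m|^2/2$ has bounded third derivatives, and its Hessian at the point dual to $m_i$ is $D_1$. Maximizing one coordinate at a time therefore gives, up to negligible terms,
$$2(y,v+r'e')-\mathcal B(y)+e_1r^2\le(v,D_1v)+b_1r'^2+O(r^3).\tag{E3}$$
The single-site maximum is continuous with at most quadratic growth. Thus the passage from empirical averages to expectations in (E3) is uniform on $\mathcal T$.

Combining (E1)–(E3), the supremum on each cell is at most
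$$-(e_1-b_1+b)\,r^2+O(r^3)$$
plus negligible terms. The constant in $O(r^3)$ does not depend on $k,\varepsilon,\rho$ or $N$. For small $r$, this proves Proposition 4 with $B=(e_1-b_1+b)r^2/2$. ∎

## References

[1] S. Chen, G. Huang, G. Piccioli and L. Zdeborová, *The planted XY model: thermodynamics and inference*, arXiv:2208.06488.

[2] A. Singer, Appl. Comput. Harmon. Anal. **30**, 20 (2011).

[3] A. Javanmard, A. Montanari and F. Ricci-Tersenghi, arXiv:1511.08769.

[4] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, arXiv:1610.04583.

[5] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).

[6] A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

[7] T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett. **92**, 087203 (2004).

[8] M. Müller, L. Leuzzi and A. Crisanti, Phys. Rev. B **74**, 134431 (2006); T. De Chirico and L. Leuzzi, arXiv:2609.04006.

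[9] J. Yeo and M. A. Moore, arXiv:cond-mat/0404170; A. Sharma, J. Yeo and M. A. Moore, arXiv:1607.04724.

[10] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66** (2013); E. Subag, Ann. Probab. **45** (2017).

[11] D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs* (2023); Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses* (2023); B. McKenna and Q. Wu, arXiv:2611.08374.

[12] Z. Fan, S. Mei and A. Montanari, Ann. Probab. **49** (2021); M. Celentano, Z. Fan and S. Mei, Ann. Statist. **51** (2023).

[13] W.-K. Chen, D. Panchenko and E. Subag, *The generalized TAP free energy*, Comm. Pure Appl. Math. **76** (2023).

[14] J. Boursier, arXiv:2604.20660.

[15] P. Lopatto, arXiv:2607.11756.

[16] E. Bolthausen, *A Morita type proof of the replica-symmetric formula for SK* (2019); J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, STOC (2019).

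[17] M. Celentano, *Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, Ann. Probab. **52** (2024).

[18] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[19] D. Gamarnik and E. C. Kızıldağ, *Algorithmic obstructions in the random number partitioning problem*, Ann. Appl. Probab. **33** (2023).

[20] G. S. Watson, *Statistics on Spheres* (Wiley, 1983), Appendix A.

[21] P. Lopatto, arXiv:2604.11921, Proposition 5.3.
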